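# THE DIRECTION OF IMPUTATION BIAS IN THE COX MODEL WITH A GAUSSIAN LONGITUDINAL COVARIATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A longitudinal covariate in the Cox model is often imputed, by carrying its last value forward or by a two-stage prediction, and the resulting bias is commonly taken to be toward zero. We determine exactly when this is guaranteed for one Gaussian covariate with continuous paths and normal measurement errors. No rare-event or small-effect approximation is made. A guarantee must cover all baseline hazards and all independent visit, entry and censoring times, and two-stage predictions use the true longitudinal parameters. Both methods always have the correct limiting sign if and only if every linear prediction of the covariate from its past values has nonnegative weights. When subjects share a visit schedule, carrying values forward always attenuates if and only if, in addition, the classical dilution ratio never exceeds one. For such schedules, two-stage prediction from past measurements always attenuates if and only if the weights stay nonnegative when future values are also allowed as predictors. In the Matérn, powered exponential and fractional Brownian families, the boundary lies at Brownian roughness. Every smoother covariate, except a single random factor, admits studies with delayed entry in which the sign is wrong. With a random intercept and slope, the two-stage sign can be wrong without delayed entry. The main tool is a correlation inequality for Gaussian vectors under selection.

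*Key words and phrases:* Attenuation, correlation inequality, joint model, last value carried forward, regression calibration, total positivity.

## 1. Introduction

Many clinical and cohort studies relate the risk of an event to the current level of a biomarker. The Cox model needs that level at every event time, but the marker is recorded only at visits, and with error. Joint models handle this by integrating over the unobserved trajectory (Wulfsohn and Tsiatis (1997); Tsiatis and Davidian (2004)). Hsieh, Ding and Wang (2013) used a sieve for the baseline hazard to ease their computation. Many analyses still fill in the marker and maximize the partial likelihood. They either use the last value carried forward (LVCF) or predict the marker from a longitudinal model, as in the two-stage approach that goes back to Tsiatis, DeGruttola and Wulfsohn (1995).

In the liver cirrhosis example of Hsieh, Ding and Wang (2013), the albumin coefficient is $-2.70$ under LVCF, $-3.10$ under a two-stage fit, and about $-3.7$ under the joint likelihood. They read this, as is customary, as bias toward zero. If that direction is guaranteed, a simple analysis gives the sign of the effect and a lower bound on its size. If it is not, a simple analysis may give neither.

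The existing support for this reading is partial. Prentice (1982) showed that, for normal covariates and rare events, the coefficient is approximately multiplied by a regression slope. Hughes (1993) studied a time-fixed covariate when events are not rare. Andersen and Liestøl (2003) approximated the effect of infrequent updating, and Jiang, Cook and Zeng (2020) examined the LVCF limit in a multistate model. Struthers and Kalbfleisch (1986) and Bretagnolle and Huber-Carol (1988) proved attenuation results for omitted time-fixed covariates. Li and Ryan (2004) found that heterogeneous errors can reverse attenuation. We know of no necessary and sufficient condition for a time-dependent marker. The obstacle is that survival selects on the whole past trajectory, so the marker is no longer Gaussian in the risk set.

We give such conditions for one continuous Gaussian marker, with the two-stage predictor computed from the true longitudinal parameters. The conditions involve only the covariance function and the error variance. The result on the sign allows subject-specific visit times. The results on attenuation need a common schedule, and we show that this restriction cannot be dropped. The conditions hold for a random intercept plus exponential serial correlation. They fail for every mixed model with two or more nondegenerate random effects and Lipschitz basis functions. The general counterexamples use delayed entry, and we also give some that do not.

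Section 2 defines the estimators and their limits. Section 3 contains the correlation inequality and the characterizations. Section 4 treats the random intercept and slope model and gives examples that delimit the results, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Model and Motivation

Let $X$ be a Gaussian process on $[0,\tau]$ with continuous paths, mean $m$ and covariance $K$, where $K(t,t)>0$ for all $t$. Given $X$, the event time $T$ has hazard

$$\lambda(t)\exp\{\beta X(t)\},\qquad \beta\neq0. \tag{2.1}$$

At visit times $0\le t_1\le\cdots\le t_k\le\tau$, where ties represent replicates, the measurements are

$$W_j=X(t_j)+e_j. \tag{2.2}$$

The $e_j$ are independent $N(0,\sigma^2)$ variables, independent of $(X,T)$, and $\sigma^2\ge0$. A subject enters the risk set at time $L$ and is censored at time $C$, with $t_1\le L<C\le\tau$. The plan $D=(t_1,\dots,t_k,L,C)$ is independent of $(X,T,e)$, and $k$ is bounded. The case $L>0$ covers delayed entry, landmark analyses and the exclusion of early follow-up.

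Put $V=\min(T,C)$, $Y(t)=1\{L<t\le V\}$ and $\Delta=1\{L<T\le C\}$. Only measurements made before $V$ are available. We observe $n$ independent subjects, and those who fail before entry contribute nothing.

We regard $(m,K,\beta,\sigma^2)$ as fixed. A *study* is a positive continuous $\lambda$ together with a law for $D$. It has a *common schedule* if the visit times are nonrandom.

Let $j(t)$ be the number of visits strictly before $t$, and let $\hat X_j(t)=E\{X(t)\mid W_1,\dots,W_j,D\}$. We consider three imputed covariates:

$$Z(t)=W_{j(t)}\ \ \text{(LVCF)},\qquad Z(t)=\hat X_{j(t)}(t)\ \ \text{(TS)},\qquad Z(t)=\hat X_{j(V)}(t)\ \ \text{(RTS)}.$$

TS is the two-stage method based on past measurements. RTS is its retrospective version, which uses all of a subject's available measurements. For these two methods we exclude the uninformative studies in which $\mathrm{Var}\{\hat X_{j(t)}(t)\mid D\}=0$ almost surely for almost all $t\in(L,C]$.

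Let $\hat\beta$ maximize the partial likelihood with covariate $Z$. Write $F(t)=P(T\le t,\Delta=1)$, and define

$$a(t)=E\{Z(t)\mid T=t,\Delta=1\},\qquad \bar z(\gamma,t)=\frac{E\{Y(t)Z(t)e^{\gamma Z(t)}\}}{E\{Y(t)e^{\gamma Z(t)}\}},$$

$$U(\gamma)=\int_0^\tau\{a(t)-\bar z(\gamma,t)\}\,dF(t). \tag{2.3}$$

The next statement is the limit theorem of Struthers and Kalbfleisch (1986), adapted to this setting.

**Proposition 1.** *For each method, $U$ is continuous and strictly decreasing, it has a unique zero $\beta^*$, and $\hat\beta\to\beta^*$ in probability.*

We call a method *sign-preserving* if $\beta^*/\beta>0$ in every study. We call it *conservative* if $0<\beta^*/\beta\le1$ in every study with a common schedule.

Let $P_t$ be the law of $(X,e)$ given $T\ge t$. Its density with respect to the original Gaussian law is proportional to

$$\exp\Big\{-\int_0^t\lambda(r)e^{\beta X(r)}dr\Big\}. \tag{2.4}$$

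The rare-event approximation ignores this factor. For LVCF or TS with a common schedule, the integrand in (2.3) then vanishes at $\gamma=\beta c(t)$, where

$$c(t)=\frac{\mathrm{Cov}\{X(t),Z(t)\}}{\mathrm{Var}\{Z(t)\}}. \tag{2.5}$$

For TS, $c(t)=1$. For LVCF with last visit $s$, it is the classical dilution ratio $K(s,t)/\{K(s,s)+\sigma^2\}$. Our problem is to find how (2.4) changes this answer.

## 3. The Direction of the Bias

For a finite set $B\subset[0,\tau]$, possibly empty, put $X_B=(X(r):r\in B)$ and

$$K_B(s,t)=\mathrm{Cov}\{X(s),X(t)\mid X_B\}.$$

We use two conditions, forward positivity and total positivity.

**(FP)** $K_B(s,t)\ge0$ whenever $B\cup\{s\}\subset[0,t]$.

**(TP)** $K_B(s,t)\ge0$ for all $s$, $t$ and $B$.

The coefficient of $X(s)$ in the regression of $X(t)$ on $(X(s),X_B)$ is $K_B(s,t)/K_B(s,s)$. Thus (FP) says that predictions from past values have nonnegative weights, and (TP) says the same of predictions from any values. For nonsingular distributions, (TP) is multivariate total positivity of order two (Karlin and Rinott (1983)). It is strictly stronger than (FP), by Example 3 below.

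### 3.1. Selection as noisy measurement

If the hazard is quadratic in the marker, survivors remain Gaussian (Woodbury and Manton (1977)), and selection changes covariances in the same way as conditioning on noisy measurements. The following inequality recovers the part of this fact that we need for general convex hazards. Unlike the inequality of Fortuin, Kasteleyn and Ginibre (1971), it does not require total positivity.

**Theorem 1** (Selection inequality). *Let $(\xi,X_1,\dots,X_l)$ be Gaussian, possibly singular, with*

$$\mathrm{Cov}(\xi,X_r\mid X_i,\,i\in I)\ge0\qquad\text{for all } r \text{ and all } I\subset\{1,\dots,l\}.$$

*Let $\phi_1,\dots,\phi_l$ be convex and continuously differentiable, with derivatives of at most exponential growth. Let $\mu$ have density proportional to $\exp\{-\sum_r\phi_r(X_r)\}$ with respect to the Gaussian law. Then the following hold.*

(i) *For every $r$, $E_\mu(\xi\mid X_r=x)$ is nondecreasing in $x$.*

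(ii) *There are a set $J\subset\{1,\dots,l\}$ and independent normal noises $\epsilon_r$, $r\in J$, with positive variances, such that*

$$\mathrm{Cov}_\mu(\xi,\eta)=\mathrm{Cov}(\xi,\eta\mid X_r+\epsilon_r,\ r\in J)$$

*for every $\eta$ jointly Gaussian with $(\xi,X_1,\dots,X_l)$.*

In the other direction, heavy mortality at a few times acts like exact measurement at those times.

**Proposition 2.** *Fix $t\in(0,\tau]$, a common schedule in $[0,t)$ and a finite set $B\subset[0,t)$. Let $Z=Z(t)$ be the LVCF or TS covariate, and suppose that $\mathrm{Var}(Z\mid X_B)>0$. There is a sequence of studies with this schedule, smooth baseline hazards, and nonrandom $L$ and $C$, along which*

$$\frac{\beta^*}{\beta}\to\frac{\mathrm{Cov}\{X(t),Z\mid X_B\}}{\mathrm{Var}(Z\mid X_B)}. \tag{3.1}$$

### 3.2. The sign of the limit

**Theorem 2** (Sign). *In the model of Section 2, each of LVCF, TS and RTS is sign-preserving if and only if* (FP) *holds. If* (FP) *fails, each method has $\beta^*/\beta<0$ in some study with one common visit and delayed entry.*

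The criterion does not depend on the mean trajectory, the size of $\beta$ or the error variance.

### 3.3. Attenuation

**Theorem 3** (Attenuation). *In the model of Section 2, the following hold.*

(i) *Under* (FP)*, in every study with a common schedule, the LVCF limit satisfies*

$$0<\frac{\beta^*}{\beta}\le\sup_{t_1<t\le\tau}\frac{K(t_{j(t)},t)}{K(t_{j(t)},t_{j(t)})+\sigma^2}. \tag{3.2}$$

(ii) *LVCF is conservative if and only if* (FP) *holds and $K(s,t)\le K(s,s)+\sigma^2$ for all $s<t$.*

(iii) *TS is conservative if and only if* (TP) *holds.*

Under (FP), therefore, $|\beta^*|$ divided by the largest dilution ratio is still a lower bound for $|\beta|$, however common the event is. For a stationary covariance the second condition in (ii) is automatic.

**Remarks.**

1. The bounds $0<\beta^*/\beta\le1$ extend to a partial likelihood with finitely many strata, because the limiting scores add. Each stratum may have its own mean, baseline hazard and schedule, and its own covariance satisfying the relevant condition.

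2. For LVCF, i.i.d. errors with an everywhere finite cumulant generating function $\kappa$ subtract $F(\tau)\{\kappa'(\gamma)-\kappa'(0)\}$ from the error-free score. This moves its zero toward the origin without changing its sign. Hence (FP) and $K(s,t)\le K(s,s)$, $s<t$, make LVCF conservative for all such errors.

### 3.4. Rough and smooth markers

We say that $X$ has a *single factor* if $X(t)=m(t)+\psi(t)b$ for one normal variable $b$ and a nonrandom function $\psi$.

**Theorem 4.** (i) *Condition* (TP) *holds, and both LVCF and TS are conservative, if*

$$K(s,t)=\int_{[0,\infty)}e^{-\theta|t-s|}\,\pi(d\theta) \tag{3.3}$$

*for a finite measure $\pi$. The same is true if $X-m$ is a random intercept plus an independent fractional Brownian motion with index $H\le1/2$.*

(ii) *Suppose that $\mathrm{Var}\{X(t)-X(s)\}=o(|t-s|)$ uniformly as $|t-s|\to0$, and that $X$ does not have a single factor. Then* (FP) *fails. Over studies with a common schedule, with delayed entry allowed, $\beta^*/\beta$ is unbounded above and below for TS. The same holds for LVCF when $\sigma^2=0$.*

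(iii) *Under the assumptions of* (ii)*, if $\sigma^2$ is small enough, LVCF has $\beta^*/\beta>1$ in some study with a common schedule, $L=0$ and $C=\tau$.*

The total positivity in (i) belongs to classical potential theory; see Beurling and Deny (1958), and Eisenbaum and Kaspi (2006) for its Gaussian form. We include a short proof.

**Corollary 1.** *LVCF and TS are conservative for the Matérn covariance exactly when its smoothness is $\nu\le1/2$. For the covariance $\exp(-\theta|t-s|^\alpha)$, $\theta>0$, the condition is $\alpha\le1$. For a random intercept plus fractional Brownian motion it is $H\le1/2$.*

*In a mixed model with $q$ linearly independent Lipschitz basis functions and a nonsingular random-effects covariance, the three methods are sign-preserving exactly when $q=1$.*

**Proof.** For $\nu\le1/2$ and $\alpha\le1$ the covariance is completely monotone in $|t-s|$, so it has the form (3.3). Above the three thresholds, and for $q\ge2$, Theorem 4(ii) applies. For $q=1$ the basis function has no zero, so $K>0$, and $K_B=0$ for nonempty $B$. ∎

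## 4. Examples

### 4.1. Random intercept and slope

Let $X(t)=b_0+b_1t$, with $(b_0,b_1)$ nonsingular normal. The simulations of Hsieh, Ding and Wang (2013) use

$$K(s,t)=1-0.3(s+t)+0.2st,\qquad\sigma^2=0.6.$$

Take one visit at time 0 and a short follow-up window ending at time 2. In the rare-event limit, $\beta^*/\beta$ is $1/4$ for LVCF and $1$ for TS. However, $K_{\{1\}}(0,2)=-11/60$ and $K_{\{1\}}(0,0)=11/60$. By (3.1), heavy mortality near time 1 moves the two ratios to $-11/47$ and $-44/47$.

If follow-up starts at a visit, the two methods behave differently, and LVCF is the safer one for the sign.

**Theorem 5.** *Consider the random intercept and slope model.*

(i) *LVCF has $\beta^*/\beta\ge0$ in every study in which $L$ is one of the subject's visit times if and only if $K\ge0$ on $[0,\tau]^2$.*

(ii) *Let $\beta=1$, $m=0$ and $\sigma^2\ge0$. There are a horizon $\tau$, a covariance $K>0$ in this model, and a study with one visit, $t_1=L=0$ and $C=\tau$, for which TS and RTS have $\beta^*<0$.*

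### 4.2. Limits of the attenuation theorem

The following examples are verified in the Appendix.

**Example 1** (Subject-specific visits). Let $X(t)=b_0+\mathbb B(t)-3t/4$, with $b_0$ standard normal and $\mathbb B$ an independent Brownian motion. Let $\beta=1$, $\sigma^2=0$, $L=0$ and $C=\tau=2$. Everyone is seen at time 0, and a random half are also seen at time 1. For a small constant $\lambda$, LVCF has $\beta^*>1$, although Theorem 4(i) applies to this marker.

**Example 2** (Retrospective prediction). Let $X(t)=b_0$ be standard normal, with $\sigma^2>0$, $\lambda=1$, visits at 0 and 2, $L=0$ and $C=\tau=3$. For small $\beta>0$, RTS has $\beta^*>\beta$. So Theorem 3(iii) does not extend to RTS.

**Example 3** ((FP) without (TP)). On $[0,1]$, let $X(0)$ be standard normal, independent of $\mathbb B$, and

$$dX(t)=\frac1{20}\Big\{\int_0^tX(r)\,dr\Big\}dt+d\mathbb B(t).$$

Then (FP) holds and (TP) fails. For large $\sigma^2$, LVCF is conservative and TS is not.

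## 5. Discussion

For a Gaussian marker, a guarantee of bias toward zero is a property of the covariance. Rough markers of the usual kinds have it at every event rate. For a smooth marker, prediction extrapolates a trend and gives some past value a negative weight. Survival can then act as an unrecorded measurement that exposes this weight. The mixed models most often used in joint modeling are of the second kind, which is a further reason to fit the joint likelihood when those models are believed.

The results concern guarantees over all studies. The construction in Proposition 2 uses heavy mortality before entry, and it does not show that reversals are frequent in practice. We have also treated one marker, with other covariates entering only through strata. Finally, a first stage fitted without regard to informative dropout, or refitted within each risk set, is not covered by Theorem 3(iii).

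## Appendix

**Notation List**

- $E$, Var, Cov: moments before selection.
- $E_t$, $\mathrm{Cov}_t$: moments under $P_t$.
- $S(t)=P(T\ge t)$, which is positive on $[0,\tau]$.
- To *tilt* a law by a positive variable is to multiply its density by that variable and renormalize.

Replacing $(X,e,\beta)$ by $(-X,-e,-\beta)$ leaves $K$ and $\beta^*/\beta$ unchanged. We therefore assume $\beta>0$.

**Proof of Proposition 1.** Let $\Omega$ be the supremum of $|Z(t)|$ over the subject's time at risk, or zero if there is none. It is at most $\max_j|W_j|$ for LVCF, and at most $\max_jE(\sup|X|\mid W_1,\dots,W_j,D)$ otherwise. So its exponential moments given $D$ are bounded uniformly in $D$. Since $P\{Y(t)=1\mid D\}$ is either zero or at least $S(\tau)$, its exponential moments given $Y(t)=1$ are bounded uniformly in $t$.

The normalized score is $n^{-1}\sum_i\Delta_i\{Z_i(T_i)-\bar Z_n(\gamma,T_i)\}$, where $\bar Z_n$ is the empirical version of $\bar z$. Conditionally on subject 1, the strong law gives $\Delta_1\bar Z_n(\gamma,T_1)\to\Delta_1\bar z(\gamma,T_1)$. By Jensen's inequality, $|\bar Z_n(\gamma,t)|$ is at most the risk-set average of $\exp\{(2|\gamma|+1)\Omega_i\}$. Conditioning on subject 1 and on the risk set shows that $\Delta_1\bar Z_n(\gamma,T_1)$ is bounded in $L^2$. The convergence thus holds in $L^1$. Exchangeability and the law of large numbers now show that the score converges in probability to $U(\gamma)$.

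The same bounds make $U$ continuous. Each $\bar z(\cdot,t)$ is nondecreasing. On a set of positive $F$-measure, the law of $Z(t)$ given $Y(t)=1$ is unbounded in both directions. For RTS this is because it agrees with TS when no further visit is reached. On that set $\bar z(\cdot,t)$ increases strictly from $-\infty$ to $\infty$. So $U$ is strictly decreasing and has a unique zero. Monotonicity of the sample score gives $\hat\beta\to\beta^*$. ∎

We need two elementary lemmas.

**Lemma 1.** *Let $\eta_1,\dots,\eta_l$ belong to a Gaussian family, and let $\epsilon_1,\dots,\epsilon_l$ be normal noises, possibly of variance zero, independent of each other and of the family. On that family, $\mathrm{Cov}(\cdot,\cdot\mid\eta_i+\epsilon_i,\ i\le l)$ is a convex combination of the forms $\mathrm{Cov}(\cdot,\cdot\mid\eta_i,\ i\in I)$, $I\subset\{1,\dots,l\}$. If all noise variances are positive, $I=\emptyset$ has positive weight.*

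**Proof.** Let $\mathcal G$ be generated by the other conditioning variables. The Gaussian conditioning formula gives

$$\mathrm{Cov}(\cdot,\cdot\mid\mathcal G,\eta_i+\epsilon_i)=(1-w)\,\mathrm{Cov}(\cdot,\cdot\mid\mathcal G)+w\,\mathrm{Cov}(\cdot,\cdot\mid\mathcal G,\eta_i),$$

with $w=\mathrm{Var}(\eta_i\mid\mathcal G)/\{\mathrm{Var}(\eta_i\mid\mathcal G)+\mathrm{Var}(\epsilon_i)\}$ and $0/0=0$. Apply this to each $i$ in turn. ∎

**Lemma 2.** *Condition* (FP) *implies $K>0$ everywhere. If* (FP) *fails, there are $s<t$ and $B\subset[0,t)$ with $K(s,t)>0>K_B(s,t)$.*

**Proof.** Suppose that $K$ is not everywhere positive. By continuity it has a zero $(s,t')$ with $t'-s>0$ minimal, and $K$ is positive at all closer pairs. For $r\in(s,t')$,

$$K_{\{r\}}(s,t')=-\frac{K(s,r)K(r,t')}{K(r,r)}<0.$$

Taking $t$ slightly below $t'$ gives $K(s,t)>0>K_{\{r\}}(s,t)$, so (FP) fails. If instead $K>0$ everywhere, any violation of (FP) has $s\ne t$ and $t\notin B$, and so has the required form. ∎

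**Proof of Theorem 1.** We first record two identities that need no sign condition. Gaussian integration by parts gives

$$\mathrm{Cov}_\mu(\xi,\eta)=\mathrm{Cov}(\xi,\eta)-\sum_rc_r\,\mathrm{Cov}(X_r,\eta),\qquad c_r=\mathrm{Cov}_\mu\{\xi,\phi_r'(X_r)\}. \tag{A.1}$$

If $\mathrm{Var}(\eta)>0$, write $\xi$ and each $X_r$ as a multiple of $\eta$ plus a residual independent of $\eta$. Differentiation under the integral then gives

$$\frac{d}{dx}E_\mu(\xi\mid\eta=x)=\frac{\mathrm{Cov}(\xi,\eta)-\sum_rc_r(x)\,\mathrm{Cov}(X_r,\eta)}{\mathrm{Var}(\eta)}, \tag{A.2}$$

where $c_r(x)=\mathrm{Cov}_\mu\{\xi,\phi_r'(X_r)\mid\eta=x\}$. Both operations are justified because each $\phi_r$ has an affine lower bound and $\phi_r'$ grows at most exponentially.

*Part (i) implies part (ii).* Put $g_r(x)=E_\mu(\xi\mid X_r=x)$ and $u_r=\mathrm{Cov}_\mu(\xi,X_r)$. By (i), both $c_r$ and $u_r$ are covariances of two nondecreasing functions of $X_r$, so they are nonnegative. If $u_r=0$, then $g_r(X_r)$ is almost surely constant and $c_r=0$. We may therefore set

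$$J=\{r:c_r>0\},\qquad\mathrm{Var}(\epsilon_r)=\frac{u_r}{c_r}>0,\qquad\zeta=\xi-\sum_{r\in J}c_r(X_r+\epsilon_r).$$

By (A.1), $\mathrm{Cov}(\zeta,\eta)=\mathrm{Cov}_\mu(\xi,\eta)$. In particular,

$$\mathrm{Cov}(\zeta,X_r+\epsilon_r)=u_r-c_r\mathrm{Var}(\epsilon_r)=0,\qquad r\in J. \tag{A.3}$$

Up to a constant, $\zeta$ is thus the residual of $\xi$ given the noisy measurements. This proves (ii).

*Proof of (i).* We use induction on $l$, the case $l=0$ being empty. It suffices to treat $r=1$ with $\mathrm{Var}(X_1)>0$. Fix $x$. Given $X_1=x$, the vector $(\xi,X_2,\dots,X_l)$ is Gaussian and satisfies the hypothesis. Its tilt by $\exp(-\sum_{r\ge2}\phi_r)$ is $\mu(\cdot\mid X_1=x)$.

By the induction hypothesis and (A.3), there are $J\subset\{2,\dots,l\}$ and noises $\epsilon_r$, depending on $x$, with the following property. We have $c_r(x)=0$ for $r\notin J$, and

$$\zeta=\xi-\sum_{r\in J}c_r(x)(X_r+\epsilon_r)$$

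is conditionally uncorrelated with each $X_r+\epsilon_r$, $r\in J$, given $X_1$.

By (A.2), $g_1'(x)=\mathrm{Cov}(\zeta,X_1)/\mathrm{Var}(X_1)$. Hence $\zeta-g_1'(x)X_1$ is uncorrelated with $X_1$ and with each $X_r+\epsilon_r$, $r\in J$. So $g_1'(x)$ is the coefficient of $X_1$ in the regression of $\xi$ on these variables:

$$g_1'(x)=\frac{\mathrm{Cov}(\xi,X_1\mid X_r+\epsilon_r,\ r\in J)}{\mathrm{Var}(X_1\mid X_r+\epsilon_r,\ r\in J)}.$$

By Lemma 1, the numerator is nonnegative and the denominator is positive. ∎

We shall apply Theorem 1 in continuous time as follows. Tilting a Gaussian law by the exponential of a linear combination of coordinates changes only its mean. The same tilt of $P_t$ therefore has density proportional to (2.4) with respect to a Gaussian law with the original covariance. Replace the integral in (2.4) by a Riemann sum $\sum_i\phi_i\{X(r_i)\}$, with $r_i\in[0,t]$ and $\phi_i(x)$ a positive multiple of $e^{\beta x}$. We call the resulting law $\mu$ a *discretization*. Path continuity and dominated convergence show that weak covariance inequalities pass from the discretizations to the tilted $P_t$.

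**Proof of Proposition 2.** For a finite measure $\Lambda$ on $[0,\tau]$, let $E_\Lambda$ denote expectation after tilting by $\exp(-\int e^{\beta X}d\Lambda)$. Put

$$\ell(\gamma;\Lambda,u)=\frac{E_\Lambda\{Z(u)e^{\beta X(u)}\}}{E_\Lambda e^{\beta X(u)}}-\frac{E_\Lambda\{Z(u)e^{\gamma Z(u)}\}}{E_\Lambda e^{\gamma Z(u)}}.$$

With a common schedule, the integrand of (2.3) at time $u$ equals $\ell(\gamma;\Lambda,u)$ for $\Lambda(dr)=1\{r\le u\}\lambda(r)dr$. For $u$ after the last visit, $\ell$ is jointly continuous in $u$ and in $\Lambda$ under weak convergence.

By discarding redundant points, assume that $X_B$ has a nonsingular covariance matrix $\Sigma$. For $p>0$, define

$$x^{(p)}=EX_B-p\Sigma\mathbf 1,\qquad\Lambda_p=\frac p\beta\sum_{r\in B}\exp(-\beta x^{(p)}_r)\,\delta_r,$$

where $\delta_r$ is the unit mass at $r$. Under $E_{\Lambda_p}$, the density of $X_B-x^{(p)}$ at $y$ is proportional to

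$$\exp\Big\{-\frac12y'\Sigma^{-1}y-\frac p\beta\sum_{r\in B}(e^{\beta y_r}-1-\beta y_r)\Big\}.$$

The sum vanishes at $y=0$ and is bounded away from zero outside each neighborhood of that point. So $E_{\Lambda_p}f(X_B-x^{(p)})\to f(0)$ as $p\to\infty$, for every continuous $f$ of at most exponential growth.

The residuals of $X(t)$ and $Z$ given $X_B$ keep their Gaussian law and remain independent of $X_B$. Additive constants cancel in $\ell$. Consequently,

$$\ell(\gamma;\Lambda_p,t)\to\beta\,\mathrm{Cov}\{X(t),Z\mid X_B\}-\gamma\,\mathrm{Var}(Z\mid X_B). \tag{A.4}$$

For empty $B$ this is an equality, with $\Lambda_p=0$.

Now take $L=t-h$ and $C=t$. Let $\lambda$ be the constant $h$ plus smooth bumps that carry the masses of $\Lambda_p$ and lie within distance $h$ of the points of $B$. As $h\to0$, $U(\gamma)/F(\tau)\to\ell(\gamma;\Lambda_p,t)$. Apply this at two values of $\gamma$, one on each side of the zero of the limit in (A.4). For large $p$ and then small $h$, $\beta^*$ lies between them. ∎

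**Proof of Theorem 2.** Assume (FP). We first show that

$$\mathrm{Cov}_t\{X(s),e^{\beta X(t)}\}>0,\qquad s\le t. \tag{A.5}$$

Let $g(u)$ be the mean of $X(s)$ under $P_t$ tilted by $e^{uX(t)}$. Then $g'(u)$ is the covariance of $X(s)$ and $X(t)$ under that law. For every discretization this covariance is nonnegative, by Theorem 1(ii) with $\xi=X(t)$, Lemma 1 and (FP). So $g$ is nondecreasing. It is also real analytic on $\mathbb R$.

Tilting the Gaussian law by $e^{uX(t)}$ shifts $X$ by $uK(t,\cdot)$. Since $K>0$, the shifted factor (2.4) tends to one as $u\to-\infty$. Thus $g(u)=m(s)+uK(s,t)+o(1)$, and $g$ is not constant. It is therefore strictly increasing, and $g(\beta)>g(0)$ is (A.5).

For LVCF and TS, independence of $D$ gives

$$U(0)=E\int_L^CS(t)\,\mathrm{Cov}_t\{Z(t),e^{\beta X(t)}\mid D\}\,\lambda(t)\,dt. \tag{A.6}$$

Given $D$, we can write $Z(t)$ as a constant plus $\sum_{j\le j(t)}w_jW_j$, with weights $w_j\ge0$ that are not all zero. This is clear for LVCF. For TS, first discard redundant measurements if $\sigma^2=0$. Then $w_j$ has the sign of the covariance of $X(t)$ and $X(t_j)$ given the other measurements, which is nonnegative by Lemma 1 and (FP). Some weight is positive because $K>0$. The errors remain independent of $X$ under $P_t$. So (A.5) and (A.6) give $U(0)>0$, that is, $\beta^*>0$.

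RTS and TS have the same $a(t)$, since they agree at a subject's failure time. Given $D$, let $I_j=W_j-E(W_j\mid W_1,\dots,W_{j-1})$, omitting any $I_j$ of variance zero. For a subject at risk at $t$, the RTS covariate minus the TS covariate is

$$\sum_{j:\,t\le t_j<C}1\{T>t_j\}\,\frac{\mathrm{Cov}\{X(t),I_j\}}{\mathrm{Var}(I_j)}\,I_j.$$

By Lemma 1 and (FP), $\mathrm{Cov}\{X(r),I_j\}\ge0$ for all $r\le t_j$. Regressing $X$ on $I_j$ shows that $P(T>t_j\mid I_j)$ is nonincreasing, so $E[I_j1\{T>t_j\}]\le0$. Hence $\bar z(0,t)$ is no larger for RTS than for TS, and again $U(0)>0$.

If (FP) fails, take $s$, $t$ and $B$ from Lemma 2, with a single visit at $s$. For LVCF the limit in (3.1) is $K_B(s,t)/\{K_B(s,s)+\sigma^2\}<0$. For TS it is this number divided by $K(s,t)/\{K(s,s)+\sigma^2\}>0$. With one visit, RTS equals TS. ∎

**Proof of Theorem 3.** Fix a common schedule and a time $t$. Write $Z=Z(t)$, $c=c(t)$ and $R=X(t)-cZ$, so that $\mathrm{Cov}(Z,R)=0$. Let $\mathrm{Cov}^{(u)}$ refer to $P_t$ tilted by $\exp\{\beta(cZ+uR)\}$. Differentiating the mean of $Z$ in $u$ gives

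$$a(t)-\bar z(\beta c,t)=\beta\int_0^1\mathrm{Cov}^{(u)}(Z,R)\,du.$$

Suppose that, for all $t$ and all discretizations $\mu$ of these laws,

$$\mathrm{Cov}_\mu(Z,R)\le0. \tag{A.7}$$

Then $U\{\beta\sup_tc(t)\}\le0$, and so $\beta^*\le\beta\sup_tc(t)$. Positivity of $\beta^*$ comes from Theorem 2.

(i) Here $Z=X(s)+e_{j(t)}$ with $s<t$. By Lemma 1 and (FP), the Gaussian law conditional on $Z=z$ satisfies the hypothesis of Theorem 1, with $\xi=X(t)$ and $X_i=X(r_i)$. Hence the coefficients $c_i(z)$ in (A.2), with $\eta=Z$, are nonnegative. Since $\mathrm{Cov}\{X(r_i),Z\}=K(r_i,s)>0$, (A.2) gives

$$\frac d{dz}E_\mu\{X(t)\mid Z=z\}\le c.$$

So $E_\mu(R\mid Z=z)$ is nonincreasing, which proves (A.7) and (3.2).

(ii) Sufficiency follows from (i). Necessity of (FP) follows from Theorem 2. Necessity of the bound on $K$ follows from Proposition 2 with one visit at $s$ and $B=\emptyset$.

(iii) *Sufficiency.* For TS, $c=1$, and the weights $w_j$ are nonnegative as above. Under (TP),

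$$\mathrm{Cov}\{Z,X(r)\mid X_B\}=\sum_jw_jK_B(t_j,r)\ge0.$$

So Theorem 1 applies with $\xi=Z$, and the coefficients $c_i$ in (A.1) are nonnegative. By Lemma 1,

$$\mathrm{Cov}\{X(r_i),R\}=\mathrm{Cov}\{X(r_i),X(t)\mid W_1,\dots,W_{j(t)}\}\ge0.$$

Now (A.1) with $\eta=R$ gives (A.7).

*Necessity.* Suppose that TS is conservative. Then (FP) holds, by Theorem 2. Let $A,B\subset[0,t)$ be finite, with $A$ nonempty. As the number of replicate measurements at each point of $A$ increases, the TS covariate converges in $L^2$ to $Z_A=E\{X(t)\mid X_A\}$. Proposition 2 therefore implies

$$\mathrm{Cov}\{X(t)-Z_A,\ Z_A\mid X_B\}\le0. \tag{A.8}$$

This is trivial if $\mathrm{Var}(Z_A\mid X_B)=0$. We deduce (TP) from (A.8) in two steps.

*Step 1. If $K_G(r_1,r_2)<0$ and $G\cup\{r_1,r_2\}\subset[0,t)$, then $K_G(r_1,t)=K_G(r_2,t)=0$.*

Use (A.8) with $A=G\cup\{r_1\}$ and $B=G\cup\{r_2\}$. Put $w=K_G(r_1,t)/K_G(r_1,r_1)\ge0$. Then $Z_A$ is $wX(r_1)$ plus a function of $X_G$, and the left side of (A.8) equals

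$$-\frac{\{K_G(r_2,t)-wK_G(r_1,r_2)\}\,wK_G(r_1,r_2)}{K_G(r_2,r_2)}\ \ge\ \frac{w^2K_G(r_1,r_2)^2}{K_G(r_2,r_2)}.$$

The inequality uses $K_G(r_2,t)\ge0$. Thus $w=0$. The same argument applies with $r_1$ and $r_2$ exchanged.

*Step 2. No conditional covariance is negative.*

Suppose that $K_B(r_1,r_2)<0$, with $B$ of minimal size, so that $X_B$ is nonsingular. By (FP), $B$ is nonempty and $t=\max B$ exceeds $r_1$ and $r_2$. Put $B'=B\setminus\{t\}$ and $\tilde K=K_{B'}$. By minimality, $\tilde K(r_1,r_2)\ge0$. Conditioning on $X(t)$ makes this covariance negative, so $\tilde K(r_1,t)\tilde K(r_2,t)>0$. By (FP), both factors are positive.

Let $u_0=\max(B'\cup\{r_1,r_2\})$, and put $f(v)=K_{B'\cup\{v\}}(r_1,r_2)$ for $v\in[u_0,t]$. Where $\tilde K(v,v)>0$, the function $f$ is continuous and

$$f(v)=\tilde K(r_1,r_2)-\frac{\tilde K(r_1,v)\tilde K(r_2,v)}{\tilde K(v,v)}.$$

Elsewhere $f(v)=\tilde K(r_1,r_2)\ge0$. Hence the set $\{f\ge0\}$ is closed. It contains $u_0$, because $f(u_0)$ is either $0$ or $\tilde K(r_1,r_2)$. Let $v_0<t$ be its largest point.

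For $v\in(v_0,t)$, Step 1 with $G=B'\cup\{v\}$ gives

$$\tilde K(r_i,t)=w(v)\tilde K(r_i,v),\quad i=1,2,\qquad w(v)=\frac{\tilde K(v,t)}{\tilde K(v,v)}. \tag{A.9}$$

Since $w(v)^2\le\tilde K(t,t)/\tilde K(v,v)$, it follows that $f(v)\le f(t)<0$.

Now $w(v)$ is the weight of $X(v)$ in the regression of $X(t)$ on $(X_{B'},X(v))$. All weights in that regression are nonnegative, and $K>0$. The normal equation for $X(v)$ therefore gives $0\le w(v)\le K(v,t)/K(v,v)$, which is bounded. By (A.9), $\tilde K(r_1,v)$ stays bounded away from zero as $v\downarrow v_0$. Hence $\tilde K(v_0,v_0)>0$, and $f$ is continuous at $v_0$. This gives $f(v_0)\le f(t)<0$, a contradiction. ∎

**Proof of Theorem 4.** (i) First let $\pi$ have finite support in $(0,\infty)$. The spectral density on $\mathbb R$ is $G(\omega^2)$, where $G(z)=\sum_ip_i/(\theta_i^2+z)$ and $p_i>0$. The zeros of $G$ interlace its negative poles, and $G'<0$ at each zero. Partial fractions give

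$$\frac1{G(z)}=d+d'z+\sum_id_i\frac z{z+z_i},$$

with all constants positive. The squared norm of the reproducing kernel Hilbert space is thus a positive combination of

$$\int f^2,\qquad\int(f')^2,\qquad\iint\{f(x)-f(y)\}^2e^{-\sqrt{z_i}|x-y|}\,dx\,dy.$$

None of these increases when $f$ is replaced by $|f|$. The minimum-norm interpolant of nonnegative data is unique, so it is nonnegative. For $s\notin B$, the interpolant of the values $1$ at $s$ and $0$ on $B$ is $K_B(s,\cdot)/K_B(s,s)$. This proves (TP).

Condition (TP) passes to pointwise limits of covariances, since it need only be checked for sets $B$ that are nonsingular in the limit. This covers (3.3), including $(2\varepsilon)^{-1}\exp(-\varepsilon|t-s|^{2H})$ for $H\le1/2$. Condition the latter process on its value at zero plus a noise of variance $v>0$. By Lemma 1, (TP) is preserved. As $\varepsilon\to0$, the conditional covariance tends to

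$$v+\tfrac12\big(s^{2H}+t^{2H}-|t-s|^{2H}\big),$$

which is the fractional Brownian case up to scale. In all these cases $K(s,t)\le K(s,s)$, so Theorem 3 applies.

(ii) The correlation function satisfies $1-\rho(r,s)=o(|r-s|)$ uniformly. If $\rho=1$ at all sufficiently close pairs, $X$ has a single factor. So there is an interval $[s_0,t]$ on which $K>0$ and for which $\rho(s_0,t)<1$. Choose $s_1\in(s_0,t)$ with $d=\rho(s_1,t)-\rho(s_0,t)>0$.

Divide $[s_0,s_1]$ into $N$ equal parts. One part $[r,s]$ has $\rho(s,t)-\rho(r,t)\ge d/N$, and for it $0<1-\rho(r,s)=o(1/N)$. The standardized weights of $X(s)$ and $X(r)$ in the prediction of $X(t)$ are

$$\frac{\rho(s,t)-\rho(r,s)\rho(r,t)}{1-\rho(r,s)^2}\to+\infty,\qquad\frac{\rho(r,t)-\rho(r,s)\rho(s,t)}{1-\rho(r,s)^2}\to-\infty.$$

The unstandardized weights have the same limits, so (FP) fails.

In Proposition 2, put the visit at one of the two points and let $B$ consist of the other. For LVCF with $\sigma^2=0$, the limit (3.1) is the weight of the visit. For TS, let the number of replicates at the visit increase. The limit then approaches that weight divided by $K(u,t)/K(u,u)$, where $u$ is the visit time. This divisor lies in a compact subset of $(0,\infty)$.

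(iii) Start with $\sigma^2=0$. By the proof of (ii), there are $r<s<t$ with $K_{\{r\}}(s,t)>K_{\{r\}}(s,s)>0$. Use visits at $0$, $r$ and $s$, with $L=0$ and $C=\tau$. By (A.4) with $B=\{r\}$, we can fix $p$ such that $\ell(\beta;\Lambda_p,t)>0$.

Let $\lambda$ be the constant $h$ plus two bumps. The first lies in $(r,r+h)$ and has the mass of $\Lambda_p$. The second lies in $(t-h,t)$ and has a small fixed mass. As $h\to0$, the constant contributes $O(h)$ to $U(\beta)$. The first bump contributes $o(1)$, because there $Z(u)=X(r)$ and $X(u)\to X(r)$. By continuity of $\ell$, the contribution of the second is bounded below by a positive constant. So $U(\beta)>0$ for small $h$. In that study, measurement error lowers $U(\beta)$ by $\beta\sigma^2F(\tau)$, and the inequality persists for small $\sigma^2$. ∎

**Proof of Theorem 5.** (i) Suppose that $K\ge0$. In (A.6), condition on $D$ and split $(L,C]$ at the visits. Each piece $(s,s']$ starts at a visit. Put $M(u)=E_uX(s)$, so that $M'(u)=-\lambda(u)\mathrm{Cov}_u\{X(s),e^{\beta X(u)}\}$. The piece contributes

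$$-\int_s^{s'}S\,dM=S(s')\{M(s)-M(s')\}+\int_s^{s'}\{M(s)-M(u)\}\{-dS(u)\}.$$

It therefore suffices to prove $M(u)\le M(s)$ for $u>s$.

For $r\le s$, we have $X(r)=p_rX(s)-q_rX(u)$ with $p_r,q_r\ge0$. Since also $K(s,u)\ge0$, the log density of $(X(s),X(u))$ under $P_s$ has a nonnegative mixed partial derivative. Under such a density, coordinatewise nondecreasing functions have nonnegative covariance (Fortuin, Kasteleyn and Ginibre (1971); Karlin and Rinott (1980)). On $[s,u]$ the marker is a convex combination of $X(s)$ and $X(u)$. So $\exp(-\int_s^u\lambda e^{\beta X})$ is nonincreasing in both, and its covariance with $X(s)$ under $P_s$ is nonpositive. This is $M(u)\le M(s)$.

Conversely, suppose that $K(s,t)<0$ for some $s<t$. Take one visit at $L=s$, with $C=t$ and $\lambda=\varepsilon\lambda_0$. As $\varepsilon\to0$,

$$U(0)/\varepsilon\to\beta\int_s^tK(s,u)\,Ee^{\beta X(u)}\,\lambda_0(u)\,du.$$

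This is negative if $\lambda_0$ is concentrated near $t$.

(ii) Let $b_0$ and $b_1$ be standard normal with correlation $\varepsilon\in(0,1)$. Then $K>0$, and both methods use $Z(u)=(1+\varepsilon u)W_1/(1+\sigma^2)$. By (A.6),

$$(1+\sigma^2)U(0)=\int_0^\tau(1+\varepsilon u)\,S(u)\,\mathrm{Cov}_u\{b_0,e^{X(u)}\}\,\lambda(u)\,du.$$

Let $\lambda(u)du$ converge weakly to $\delta_1+\delta_\tau$. Parametrizing each bump by its accumulated mass shows that the right side tends to $(1+\varepsilon)J_1+(1+\varepsilon\tau)J_2$, where $J_1$ does not depend on $\tau$.

To describe $J_2$, let $\mu$ be the law tilted by $\exp\{-e^{X(1)}\}$, with normalizing constant $p$. Let $\mathcal E$ be an independent standard exponential variable. A survivor of the first bump fails in the second at accumulated mass $\mathcal Ee^{-X(\tau)}$, provided this is at most one. So failures occur in decreasing order of

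$$\zeta=b_1+(b_0-\log\mathcal E)/\tau,$$

for $\zeta\ge0$. Therefore

$$J_2=p\,E_\mu[1\{\zeta\ge0\}\{b_0-M_\tau(\zeta)\}],\qquad M_\tau(y)=E_\mu(b_0\mid\zeta\le y).$$

As $\tau\to\infty$, $\zeta\to b_1$. Since $b_1$ has a continuous law and $\mu(b_1\le0)>0$, $M_\tau$ converges uniformly on $[0,\infty)$ to $M_\infty(y)=E_\mu(b_0\mid b_1\le y)$. So $J_2$ tends to

$$J(\varepsilon)=p\,E_\mu[1\{b_1\ge0\}\{g(b_1)-M_\infty(b_1)\}],\qquad g(y)=E_\mu(b_0\mid b_1=y),$$

which is continuous in $\varepsilon$. At $\varepsilon=0$,

$$g'(y)=-\mathrm{Cov}_\mu(b_0,e^{b_0+y}\mid b_1=y)<0.$$

Hence $g<M_\infty$ and $J(0)<0$. Fix $\varepsilon>0$ with $J(\varepsilon)<0$. Taking $\tau$ large and then the bumps narrow gives $U(0)<0$. ∎

**Verification of Example 1.** Let $\lambda\to0$. For $t<1$, both $a(t)$ and $\bar z(1,t)$ tend to 1. For $t>1$, the two groups have $Z\sim N(0,1)$ and $Z\sim N(-3/4,2)$. After tilting by either $e^{X(t)}$ or $e^Z$, their means are $1$ and $5/4$. The limit of $a(t)$ weights these equally, while that of $\bar z(1,t)$ weights them in the ratio $e^{1/2}:e^{1/4}$. Hence $U(1)/\lambda$ has a positive limit. ∎

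**Verification of Example 2.** Let $I=\hat X_2-\hat X_1$ and $v=\mathrm{Var}(I)=\mathrm{Cov}(I,b_0)>0$. Let $v_t$ be the variance of the TS covariate. For $t\le2$, the RTS covariate is $\hat X_1+1\{T>2\}I$. Expansion at $\beta=0$ gives, uniformly in $t$,

$$a(t)=\beta(1-t)v_t+O(\beta^2),$$

$$\bar z(\beta,t)=\beta(1-t)v_t+1\{t\le2\}\,e^{t-2}(\beta v-2\beta v)+O(\beta^2).$$

The term $\beta v$ comes from the tilt and the term $-2\beta v$ from survival to time 2. Since $dF=\{e^{-t}+O(\beta)\}dt$, we get $U(\beta)=2\beta ve^{-2}+O(\beta^2)$, which is positive for small $\beta>0$. ∎

**Verification of Example 3.** Put $\varepsilon=1/20$ and fix $t$. By Girsanov's theorem, the law of $X$ on $[0,t]$ has density

$$\exp\Big\{\varepsilon X(t)\int_0^tX-\varepsilon\int_0^tX^2-\frac{\varepsilon^2}2\iint Q(r,r')X(r)X(r')\,dr\,dr'\Big\}$$

with respect to that of $X(0)+\mathbb B$, where $Q(r,r')=t-\max(r,r')\in[0,1]$.

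Let $\Gamma$ be the covariance of $X(0)+\mathbb B$ after tilting by $\exp(-\varepsilon\int_0^tX^2)$ and conditioning on $X_B=0$. It is the Green function of $-f''+2\varepsilon f$ with $f=0$ on $B$, and with $f'(0)=f(0)$ and $f'(t)=0$ at endpoints outside $B$. So $0\le\Gamma\le2$, and $\Gamma(\cdot,t)$ is nondecreasing.

Regard $\Gamma$ and $Q$ as integral operators. Gaussian integration by parts shows that $u=K_B(\cdot,t)$ satisfies

$$u=\Big(1+\varepsilon\int u\Big)\Gamma(\cdot,t)+\varepsilon\,\Gamma\{u(t)-\varepsilon Qu\}.$$

Thus $\|u-\Gamma(\cdot,t)\|_\infty\le6\varepsilon\|u\|_\infty$. It follows that $\|u\|_\infty<3$ and

$$u(t)\ge(1-12\varepsilon)\|u\|_\infty\ge\varepsilon\|Qu\|_\infty.$$

Both terms in the equation for $u$ are therefore nonnegative, which proves (FP).

Now take $t=1$ and $B=\{1/2,3/4,1\}$. Put $u=K_B(\cdot,5/8)$ and $g=\Gamma(\cdot,5/8)$. The same identity becomes $u=g-\varepsilon^2\Gamma Qu$, whence $\|u-g\|_1\le\|g\|_1/199$. The function $g$ is nonnegative and supported on $[1/2,3/4]$. Hence $Qu\ge(1/4-1/199)\|g\|_1>0$ on $[0,1/2]$, and

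$$K_B(1/4,5/8)=-\varepsilon^2\int_0^{1/2}\Gamma(1/4,r)\,(Qu)(r)\,dr<0.$$

So (TP) fails. ∎
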